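# How Much Can Aggregation Buy? From the Lowest Mean to the Minimax Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling samples across arms tightens confidence bounds on a minimum of means, and such gains have been expected to compound in game trees. We determine how far they can go for Gaussian leaves. If leaf $a$ is sampled at most $n_a$ times, no confidence interval for the minimax value has radius below $\frac15(\sum_a n_a^4)^{-1/8}$, in any tree and at any instance. For $K$ leaves sampled $n$ times each, this is of order $K^{-1/8}n^{-1/2}$, and a tree of depth two attains it up to a factor $(\ln K)^{1/4}$. Intervals that are monotone in the empirical means gain at most a logarithmic factor. For regular trees with tied leaves we find the optimal radius, up to constants, at every depth and confidence level. It vanishes with depth only if both players have equally many moves, and then at rate $\mathrm{depth}^{-1/4}$.

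## 1 Introduction

We study confidence intervals for the value of a game tree whose leaves are observed through noisy samples. The simplest such tree is a single minimum. For that case, Kaufmann, Koolen and Garivier [1] improved the *Box* bound, which treats each arm separately, by an *Aggregate* bound, which pools the samples of several arms. Suppose $K$ arms tie and each is sampled $n$ times. Up to logarithmic factors, their upper bound on the minimum is then as accurate as $Kn$ samples of one arm. Their closing discussion anticipates that such moderate-confidence gains will build up through the levels of a tree. We ask whether they do.

Tree search algorithms with fixed-confidence guarantees propagate per-leaf intervals to the root [2, 3], and recent ones still do [4]. Work on moderate confidence, such as [5, 6], bounds the total number of samples at depth one. We know of no earlier analysis of the best interval that a given set of leaf samples allows in a deep tree. The standard random-sign argument [7] rules out radii below order $K^{-1/4}n^{-1/2}$. For trees, this turns out to be the wrong exponent.

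Our first result is a lower bound for all trees and all instances: the effective sample size of an interval is at most a constant times the $\ell_4$ norm of the sample counts. Our second result shows that the resulting exponent is attained at depth two, but never by a monotone interval. The monotone class includes every hierarchical composition of Box and Aggregate. Our third result gives the optimal radius on regular trees with tied leaves.

The table lists the largest possible gain $1/(n\cdot\text{radius}^2)$, at fixed confidence and up to constants.

| Problem | Largest gain |
|---|---|
| Upper bound on a minimum | $K$ |
| Interval, depth one | $1$ |
| Monotone interval, any tree | at most $\ln K$ |
| Any interval, any tree | between $K^{1/4}/\sqrt{\ln K}$ and $K^{1/4}$ |
| Any interval, complete $b$-ary tree with tied leaves, $b$ fixed | $\sqrt{\ln K}$ |
| Any interval, if an arm may label several leaves | $K^{1/2}$ |

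Several tools are borrowed. The second-moment method for mixtures is classical [7, 8], as are confidence sets that shrink at special instances [9]. Our product inequality (3) is in the spirit of the length–width inequality of Moore and Shannon [10]. The variance recursion of Section 4, with its three regimes, is that of directed polymers on diamond lattices [11, 12, 13]. Polymers were linked to signal detection in [14, 15].

Section 2 defines the problem. Section 3 presents the general lower bounds and a matching example, and Section 4 treats regular trees. Full proofs are in the appendices.

## 2 Setup

A *game tree* is a finite rooted tree whose internal nodes are labelled min or max. Its $K$ leaves are distinct arms, and arm $a$ returns independent $\mathcal N(\mu_a,1)$ samples. We write $V(\mu)$ for the minimax value of the root. A *strategy* $S$ is the set of leaves that remain reachable once a child is chosen at every max node. Thus
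$$V(\mu)=\max_S\min_{a\in S}\mu_a .$$
An instance is *tied* if all its means are equal.

A procedure samples arms, possibly adaptively and at random, and outputs endpoints $\mathrm L$ and $\mathrm U$, which may be infinite. It is *$\delta$-correct* if $\mathbb P_\mu(\mathrm L\le V(\mu)\le \mathrm U)\ge1-\delta$ for all $\mu\in\mathbb R^K$. It has *budget* $\mathbf n=(n_1,\dots,n_K)$, with $n_a\ge1$, if it never samples arm $a$ more than $n_a$ times. It has *radius $\epsilon$ at $\mu$* if
$$\mathbb P_\mu\big(\mathrm L>V(\mu)-\epsilon\ \text{ and }\ \mathrm U<V(\mu)+\epsilon\big)\ge1-\delta .$$

Let $r_\delta(\mu)$ be the infimum of the radius over $\delta$-correct procedures with the given budget. The procedure may be tailored to $\mu$, so lower bounds on $r_\delta(\mu)$ are instance-wise. We define $r^+_\delta$ by keeping only the condition on $\mathrm U$, and $r^-_\delta$ by keeping only the condition on $\mathrm L$. Combining two one-sided procedures gives
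$$\max(r^+_\delta,r^-_\delta)\le r_\delta\le\max(r^+_{\delta/2},r^-_{\delta/2}).\tag{1}$$

**Notation.** Throughout, $\delta\le1/16$ and $\ell=\ln(1/\delta)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 3 Lower Bounds

To bound the radius from below, we move the value by a random perturbation that is hard to detect. For a finitely supported random vector $\xi$ with independent copy $\xi'$, put
$$Q(\xi)=\mathbb E\exp\Big(\sum_a n_a\xi_a\xi'_a\Big).$$

**Lemma 1.** Suppose that $|V(\mu+\xi)-V(\mu)|\ge\epsilon$ always. Then every $\delta$-correct procedure with budget $\mathbf n$ satisfies
$$\mathbb P_\mu\big(\mathrm L\le V(\mu)-\epsilon\ \text{ or }\ \mathrm U\ge V(\mu)+\epsilon\big)\ge\frac{(1-\delta)^2}{Q(\xi)}.\tag{2}$$
In particular, $Q(\xi)\le\delta^{-1/2}$ implies $r_\delta(\mu)\ge\epsilon$. If $\xi$ always raises the value, the same holds for $\mathrm U$ alone and for $r^+_\delta$.

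This standard lemma is proved in Appendix A. For a single minimum, lowering the smallest arm gives $r_\delta(\mu)\ge\|\mathbf n\|_\infty^{-1/2}$. So at depth one, aggregation can improve the order of only one endpoint.

### 3.1 A Bound for Every Depth

**Theorem 2.** For every game tree, every budget $\mathbf n$ and every $\mu\in\mathbb R^K$,
$$r_\delta(\mu)\ \ge\ \frac{1}{5\sqrt{\|\mathbf n\|_4}} .$$
Moreover, with $\epsilon$ equal to the right-hand side, the probability in (2) is at least $(1-\delta)^2/2$.

The theorem also constrains sequential procedures with no preset budget. Truncate such a procedure, returning $\mathbb R$ when it is about to exceed $n=\lfloor K^{-1/4}/(25\epsilon^2)\rfloor$ samples at some leaf. It follows that a $\delta$-correct procedure with radius $\epsilon$ samples some leaf more than $n$ times with probability at least $1/3$.

**Proof Sketch.** Moving the value amounts to forcing an AND/OR formula to a constant. We give every node two prices, one for forcing it true and one for forcing it false. Their product is at most $(\sum_a x_a^4)^{1/2}$, where $x_a=4n_a\epsilon^2$ and the sum is over the leaves below the node. At a lowest node where one price exceeds a fixed constant, the other price is therefore small. That node can be forced in two disjoint ways, which lets us cancel the perturbation to first order. We force it, delete it and repeat. Appendix A gives the complete argument.

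It matters that each arm occurs only once. If arms may label several leaves, the bound holds with $\|\mathbf n\|_2$ in place of $\|\mathbf n\|_4$, and the median shows that this is tight (Appendix B).

### 3.2 Monotone Intervals

Call a procedure *monotone* if it samples each arm $a$ exactly $n_a$ times and its endpoints are nondecreasing functions of the empirical means. For fixed sample counts, the Box and Aggregate bounds of [1] are monotone. The class is closed under minima and maxima, so it contains all their hierarchical compositions.

**Proposition 3.** In every game tree and at every instance, a $\delta$-correct monotone procedure has radius at least $\frac18\big(\|\mathbf n\|_\infty\ln(4K)\big)^{-1/2}$.

The proof is in Appendix A.

### 3.3 A Matching Example

Without monotonicity, a polynomial gain at both endpoints is possible.

**Theorem 4.** Let $w\ge3$ and $m=\lceil w^3/\ln^2w\rceil$. Consider the maximum of $m$ minima of $w$ leaves each, so that $K=mw$, with budget $n$ per leaf. At every tied instance,
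$$r_\delta(\mu)\le C_\delta\,\frac{(\ln K)^{1/4}}{K^{1/8}\sqrt n},$$
where $C_\delta$ depends only on $\delta$.

Raising the value requires raising a whole block, which shows in the block's pooled mean. Lowering it requires lowering a leaf in every block, which shows in the empirical variance. The chosen shape balances these two tests; see Appendix B. By Theorem 2, no amount of further depth improves the exponent $1/8$.

## 4 Regular Trees

Now let the tree have $2D$ alternating layers, with either player at the root. Max nodes have $b\ge2$ children and min nodes have $s\ge2$. There are $K=(bs)^D$ leaves, and each strategy has $s^D$ of them. Define
$$G(h)=\sum_{j=0}^h(s/b)^j,\qquad h_\delta=\max\big(0,\ D-\lceil\log_s\ell\rceil\big).$$

**Theorem 5.** With budget $n$ per leaf, every tied instance satisfies
$$n\,(r^+_\delta)^2\ \asymp\ \frac1{\sqrt{G(h_\delta)}}+\frac{\ell}{s^D},$$
with constants depending only on $b$ and $s$. The same holds for $r^-_\delta$ after exchanging $b$ and $s$.

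For fixed $\delta$, combining this with (1) gives three regimes.

| | $\sqrt n\,r^+_\delta$ | $\sqrt n\,r^-_\delta$ | $\sqrt n\,r_\delta$ |
|---|---|---|---|
| $s>b$ | $(b/s)^{D/4}$ | $1$ | $1$ |
| $s=b$ | $D^{-1/4}$ | $D^{-1/4}$ | $D^{-1/4}$ |
| $s<b$ | $1$ | $(s/b)^{D/4}$ | $1$ |

When $s=b$, the order $D^{-1/4}$ persists for all $\ln(1/\delta)\le b^{D/2}$.

Box moves in the opposite direction. With half-width $z/\sqrt n$ at every leaf, it returns $V(\hat\mu)\pm z/\sqrt n$, where $\hat\mu$ is the vector of empirical means. Take means that are zero on one strategy and very negative elsewhere. Correctness then forces $\Phi(z)^{s^D}\ge1-\delta$, so $z$ grows at least like $\sqrt D$.

**Proof Sketch.** The lower bound raises a random strategy and lowers one sibling of each raised leaf. This cancellation reduces the information per raised leaf from order $n\epsilon^2$ to order $n^2\epsilon^4$. The quantity $Q-1$ then evolves through the layers by the map $v\mapsto(1+v/b)^s-1$. The upper bound starts from an even function of each observation, averages at max nodes and multiplies at min nodes. The same map governs this statistic. Appendix C has the details.

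### 4.1 A Consequence for Stopping Rules

Take $s=b$, and test $V(\mu)<\gamma$ against $V(\mu)>\gamma$ when all means equal $\gamma-\Delta$. The characteristic time of [1, Section 3] is given by
$$\frac1{T^*}=\frac{\Delta^2}{2}\max_{\omega}\min_S\sum_{a\in S}\omega_a ,$$
where $\omega$ ranges over allocations. A uniformly random strategy contains each leaf with probability $b^{-D}$. Hence $T^*=2\sqrt K/\Delta^2$, and the uniform allocation is an oracle allocation.

Suppose a $\delta$-correct test samples round-robin and, with probability at least $1-\delta$, answers "$<$" within $n$ rounds. Set $\mathrm U=\gamma$ on that event and $\mathrm U=\infty$ otherwise. This upper bound is $\delta$-correct, so $r^+_\delta\le\Delta$. Theorem 5 then gives
$$nK\ \gtrsim\ \frac{K}{\Delta^2\sqrt D}.$$
At moderate confidence, following this oracle allocation thus costs a factor of order at least $\sqrt{K/D}$ more than $T^*$, whichever stopping rule is used.

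## 5 Discussion

Depth makes aggregation useful at both ends of an interval, but the best exponent is already reached at depth two. On regular trees with tied leaves, the two-sided gain keeps growing only in the balanced case, and it grows slowly.

Some limits of these results should be noted. Theorems 2 and 4 differ by a factor $(\ln K)^{1/4}$, and we have not determined the optimal dependence on $\delta$ for general trees. Our budgets are per leaf, so a rule that concentrates its samples on a few leaves is constrained only through its caps. Finally, our intervals are tuned to ties in order to show that the lower bounds are sharp. For general use they should be intersected with a Box interval.

## Appendix A. Proofs for the Lower Bounds

### A.1 Proof of Lemma 1

The output is a function of an independent random seed and the first $n_a$ samples of each arm $a$. Let $\bar{\mathbb P}$ be the law of these data when the means are $\mu+\xi$. By correctness, the event $E$ in (2) has $\bar{\mathbb P}(E)\ge1-\delta$. A Gaussian integral gives $\mathbb E_\mu[(d\bar{\mathbb P}/d\mathbb P_\mu)^2]=Q(\xi)$. By Cauchy–Schwarz, $\bar{\mathbb P}(E)^2\le Q(\xi)\,\mathbb P_\mu(E)$, which is (2).

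The claim about $r_\delta$ follows from $(1-\delta)^2\sqrt\delta>\delta$. The one-sided proof is identical. ∎

### A.2 Forcing a Formula

A *formula* is a tree of AND and OR gates in which each variable occurs once. We also allow constants and single variables. By merging gates, we always arrange that gate types alternate and that every gate has at least two inputs.

A vector $\zeta$ with entries in $\{-1,0,1\}$ sets variable $a$ true if $\zeta_a=1$ and false if $\zeta_a=-1$. It *forces* the formula if these settings determine the output.

**Lemma 6.** Give the variables of a formula weights $x_a\in(0,1/4]$, and let $W=\sum_a x_a^4$. There is a random $\zeta$ that always forces the formula and satisfies, with an independent copy $\zeta'$,
$$\mathbb E\exp\Big(\sum_a x_a\zeta_a\zeta'_a\Big)\le1.56\,e^{200W}.$$

*Proof.* Let $\kappa=2/5$. For a node $t$, let $W_t$ be the sum of $x_a^4$ over the variables below $t$.

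**Step 1: prices.** At variable $a$, set $\alpha=\beta=x_a$. At a gate $t$ with children $i$, set
$$\text{AND:}\quad\alpha_t=\sum_i\alpha_i,\quad\beta_t^{-2}=\sum_i\beta_i^{-2};\qquad\quad\text{OR:}\quad\alpha_t^{-2}=\sum_i\alpha_i^{-2},\quad\beta_t=\sum_i\beta_i .$$
Every node satisfies
$$\alpha_t^2\beta_t^2\le W_t.\tag{3}$$
Equality holds at a variable. At an AND gate, Cauchy–Schwarz and induction give
$$\alpha_t^2=\Big(\sum_i\alpha_i\beta_i\cdot\beta_i^{-1}\Big)^2\le\Big(\sum_iW_i\Big)\beta_t^{-2}.$$
OR gates are symmetric.

**Step 2: random certificates.** We define a random set $S_t$ of variables whose truth makes $t$ true.

- At a variable, take the variable itself.
- At an AND gate, take the union of independent sets for the children.
- At an OR gate, use child $i$ with probability $p_i=\alpha_t^2/\alpha_i^2$.

Let $X_t$ be the total weight of the intersection of two independent copies of $S_t$. Put $g(y)=e^y-1-y$. Call a nonnegative random variable $X$ *$\alpha$-small* if $\mathbb EX\le\alpha$ and $\mathbb Eg(X)\le\alpha^2$.

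Suppose $X$ and $X'$ are independent, $\alpha$-small and $\alpha'$-small respectively, with $\alpha,\alpha'\le\kappa$. Then
$$X+X'\ \text{ is }(\alpha+\alpha')\text{-small}.\tag{4}$$
Indeed, $g(y+y')=g(y)+g(y')+(e^y-1)(e^{y'}-1)$, and the last term has expectation at most $(1+\kappa)^2\alpha\alpha'\le2\alpha\alpha'$.

We claim that $X_t$ is $\alpha_t$-small whenever $\alpha\le\kappa$ at $t$ and at all its descendants. At a variable, this follows from $g(x)\le x^2$ on $[0,1]$. At an AND gate, apply (4) repeatedly. At an OR gate, the two copies can intersect only if they choose the same child. Hence
$$\mathbb EX_t\le\sum_ip_i^2\alpha_i=\alpha_t\sum_ip_i^{3/2}\le\alpha_t,\qquad\mathbb Eg(X_t)\le\sum_ip_i^2\alpha_i^2=\alpha_t^2 .$$

**Step 3: elimination.** We use induction on the number of variables. For a constant formula, take $\zeta=0$. If $\max(\alpha,\beta)\le\kappa$ at every node, let $\zeta$ be the indicator of $S_{\rm root}$. By Step 2, the expectation is then at most $1+\kappa+\kappa^2=1.56$.

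Otherwise, choose a node $t$ with $\max(\alpha_t,\beta_t)>\kappa$ that has no such proper descendant. It is a gate. Exchanging true and false if necessary, assume it is an OR gate. Then $\alpha_t\le\min_i\alpha_i\le\kappa$, so $\beta_t=\sum_i\beta_i>\kappa$.

Each child of $t$ is a variable or an AND gate with at least two inputs. In both cases $\beta_i\le\kappa/\sqrt2$. We can therefore split the children into two groups, each with $\sum\beta_i\ge\kappa/4$:

- If some child has $\beta_i\ge\kappa/4$, put it alone. The others sum to more than $(1-1/\sqrt2)\kappa>\kappa/4$.
- Otherwise, fill the first group until its sum reaches $\kappa/4$. That sum is then below $\kappa/2$.

Let $t_1$ and $t_2$ be the ORs of the two groups, where the OR of a single child is that child. Both have $\alpha\le\kappa$, so the claim in Step 2 applies to them. By (3),
$$\alpha_{t_k}^2\le16W_{t_k}/\kappa^2=100W_{t_k},\qquad k=1,2.$$

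Draw $S_{t_1}$, $S_{t_2}$ and a fair sign $\sigma$ independently. On the variables below $t$, set
$$\zeta=\sigma\,(\mathbf 1_{S_{t_1}}-\mathbf 1_{S_{t_2}}).$$
Either sign makes $t$ true. Since $\cosh y\le1+g(y)$ for $y\ge0$, (4) shows that these variables contribute the factor
$$\mathbb E\cosh(X_{t_1}+X_{t_2})\le1+(\alpha_{t_1}+\alpha_{t_2})^2\le e^{200W_t}.$$

Replace $t$ by "true" and simplify. The remaining formula uses no variable below $t$. By induction, we can force it independently with a factor at most $1.56\,e^{200(W-W_t)}$. The two factors multiply. ∎

### A.3 Proof of Theorem 2

Translate so that $V(\mu)=0$, and let $\epsilon=\frac15\|\mathbf n\|_4^{-1/2}$. Read max as OR and min as AND. Replace leaves with $\mu_a\ge\epsilon$ by "true" and leaves with $\mu_a\le-\epsilon$ by "false". The other leaves are the variables.

Give variable $a$ the weight $x_a=4n_a\epsilon^2$. Then $W\le(4/25)^4$, and in particular $x_a\le1/4$. Take $\zeta$ from Lemma 6, extend it by zero to all leaves, and put $\xi=2\epsilon\zeta$.

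Under $\mu+\xi$, every true leaf has mean at least $\epsilon$, and every false leaf has mean at most $-\epsilon$. As $\zeta$ forces the formula, $|V(\mu+\xi)|\ge\epsilon$. Finally,
$$Q(\xi)\le1.56\,e^{200(4/25)^4}<2,$$
so Lemma 1 applies. ∎

### A.4 Proof of Proposition 3

Let $\epsilon$ be the stated bound, translate so that $V(\mu)=0$, and form the formula of A.3 for this $\epsilon$. Assign its variables independent fair truth values. By symmetry, assume that the output is true with probability at least $1/2$.

Raise the means of true variables by $2\epsilon$, and lower those of false variables by $M$. Under this mixture, correctness gives $\mathrm U\ge\epsilon$ with probability at least $(1-\delta)/2$.

We couple the mixture to $\mathbb P_\mu$, independently across variables, using the same observations at all other leaves. Let $\tilde z=\sqrt{n_a}(\hat\mu_a-\mu_a)$ under the mixture. Put $\eta=2\epsilon\sqrt{n_a}$ and $z_0=(\ln2)/\eta$. Then $\frac12\phi(z-\eta)\le\phi(z)$ for all $z\le z_0$.

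If variable $a$ is true and $\tilde z\le z_0$, set $z=\tilde z$. Otherwise, draw $z$ independently from the density proportional to $\phi(z)-\frac12\phi(z-\eta)\mathbf 1\{z\le z_0\}$. Then $z$ is standard normal, as required under $\mathbb P_\mu$.

Since $\eta\le1/(4\sqrt{\ln(4K)})$, we have $z_0-\eta\ge\sqrt{2\ln(4K)}$. Therefore, as $M\to\infty$,
$$\mathbb P(\tilde z>z)\le\tfrac12\big(1-\Phi(z_0-\eta)\big)+o(1)\le\frac1{8K}+o(1).$$
A union bound and the monotonicity of $\mathrm U$ give $\mathbb P_\mu(\mathrm U\ge\epsilon)\ge(1-\delta)/2-1/8>\delta$. ∎

## Appendix B. From Tests to Intervals (Proof of Theorem 4)

In Appendices B and C, budgets are equal unless stated otherwise. Multiplying the empirical means by $\sqrt n$ lets us take $n=1$.

An *$\epsilon$-test with error $\eta$* observes $Y\sim\mathcal N(\theta,I_K)$. It raises an alarm with probability at most $\eta$ if $\theta=0$, and with probability at least $1-\eta$ if $|V(\theta)|\ge\epsilon$. An *upper* $\epsilon$-test needs the second property only when $V(\theta)\ge\epsilon$.

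**Lemma 7.** Let $z=\sqrt{2\ln(4/\delta)/K}$. An $\epsilon$-test with error $\delta/2$ gives $r_\delta\le\epsilon+2z$ at every tied instance. An upper $\epsilon$-test gives the same bound on $r^+_\delta$.

*Proof.* Let $\bar X$ and $\bar\mu$ be the coordinate averages of $\hat\mu$ and $\mu$. Draw $N\sim\mathcal N(0,1/K)$ independently and put $Y=\hat\mu+(N-\bar X)\mathbf 1$. Then $Y\sim\mathcal N(\theta,I_K)$ with $\theta=\mu-\bar\mu\mathbf 1$, and $V(\mu)=\bar\mu+V(\theta)$.

Return $\mathbb R$ if the test raises an alarm, and $\bar X\pm(\epsilon+z)$ otherwise. If $|V(\theta)|\ge\epsilon$, an error requires a missed alarm. If $|V(\theta)|<\epsilon$, it requires $|\bar X-\bar\mu|\ge z$, which has probability at most $\delta/2$. So the interval is $\delta$-correct.

At a tied instance $\theta=0$. With probability at least $1-\delta$, there is no alarm and $|\bar X-\bar\mu|<z$, which gives the radius. In the one-sided case, take $\mathrm L=-\infty$. ∎

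The statistic $\|Y\|^2$ has mean $K+\|\theta\|^2$ and variance $2K+4\|\theta\|^2$. By Chebyshev's inequality, the alarm $\|Y\|^2>K+q/2$ separates $\theta=0$ from $\|\theta\|^2\ge q$ with both errors at most
$$8K/q^2+16/q.\tag{5}$$

*Proof of Theorem 4.* Let $\epsilon^2=A\ln w/w$ and $q=m\epsilon^2$, for a constant $A\ge24$. Then $K/q^2\le A^{-2}$, $q\ge A$ and $m\le w^3$. Raise an alarm if some block has average above $\epsilon/2$, or if $\|Y\|^2>K+q/2$.

- If $V(\theta)\ge\epsilon$, some block has all its means at least $\epsilon$. The miss probability is at most $e^{-w\epsilon^2/8}=w^{-A/8}$.
- If $V(\theta)\le-\epsilon$, every block has a mean at most $-\epsilon$, so $\|\theta\|^2\ge q$. By (5), the miss probability is at most $8/A^2+16/A$.
- If $\theta=0$, the alarm probability is at most $w^{3-A/8}+8/A^2+16/A$.

For $A$ large enough in terms of $\delta$, all three are at most $\delta/2$. Since $K\asymp w^4/\ln^2w$, we have $\epsilon^8\asymp A^4\ln^2K/K$. Lemma 7 concludes the proof. ∎

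**Repeated arms.** Allow an arm to label several leaves, with an arbitrary budget $\mathbf n$. Add independent fair perturbations $\pm2\epsilon$ to all arms whose means lie in $(V(\mu)-\epsilon,V(\mu)+\epsilon)$. No mean remains in that interval, so the value moves by at least $\epsilon$. Also
$$Q\le\prod_a\cosh(4n_a\epsilon^2)\le\exp\big(8\epsilon^4\|\mathbf n\|_2^2\big).$$
Lemma 1 gives $r_\delta\ge\frac12\|\mathbf n\|_2^{-1/2}$.

Conversely, for odd $K$ the median is the maximum of the minima over all sets of $(K+1)/2$ arms. If its absolute value is at least $\epsilon$, then $\|\theta\|^2\ge K\epsilon^2/2$. So (5) and Lemma 7 give radius $O_\delta(K^{-1/4}n^{-1/2})$ at tied instances.

## Appendix C. Analysis of Regular Trees (Proof of Theorem 5)

All constants here depend only on $b$ and $s$. Put $\rho=s/b$, and let $\Psi$ denote the right-hand side in Theorem 5. We have $G(h)\le G(h+1)\le(1+\rho)G(h)$. So changing $D$ by one, or $\ell$ by a constant factor, changes $\Psi$ by at most a constant factor.

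Let $\mathcal T_0$ be a leaf. Let $\mathcal T_{j+1}$ be a minimum of $s$ maxima, each over $b$ copies of $\mathcal T_j$. We first treat $\mathcal T_D$ for $D\ge0$, and return to the other order of play in C.4.

### C.1 The Variance Map

Let $f(v)=(1+v/b)^s-1$, and let $f^j$ be its $j$-th iterate. The map $f$ is increasing and convex, with $f(0)=0$ and $f(v)\ge\rho v$. Estimates like the next one are known for polymers [12, 13]; we include a proof of the form we need.

**Lemma 8.** There are constants $c,C>0$ such that, for all $h\ge0$ and $v>0$:

- (a) if $v\le c/G(h)$, then $f^j(v)\le1$ for all $j\le h$;
- (b) if $v\ge C/G(h)$, then $f^j(v)>1$ for some $j\le h$.

*Proof.* The function $1/(\rho v)-1/f(v)$ is positive and continuous on $(0,1]$, with limit $(s-1)/(2s)$ at zero. It therefore lies in some interval $[c_1,c_2]$ with $c_1>0$. Put $y_j=\rho^j/f^j(v)$. Whenever $f^j(v)\le1$,
$$y_j-c_2\rho^{j+1}\le y_{j+1}\le y_j-c_1\rho^{j+1}.$$

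For (a), take $c=1/(1+c_2)$. Induction gives $y_j\ge1/v-c_2G(h)\ge G(h)\ge\rho^j$ for all $j\le h$.

For (b), suppose all iterates up to $h$ are at most $1$. Then $0<y_h\le1/v-c_1(G(h)-1)$, and also $1\le1/v$. Hence $G(h)<(1+1/c_1)/v$, so we may take $C=1+1/c_1$. ∎

### C.2 The Lower Bound

Raising one fixed strategy by $\epsilon$ gives $Q=\exp(s^D\epsilon^2)$. By Lemma 1, $(r^+_\delta)^2\ge\ell/(2s^D)$. This also settles the case $D=0$.

For $D\ge1$, we define random perturbations that raise the value of $\mathcal T_j$ by $\epsilon$.

- On $\mathcal T_1$, independently at each max node, add $(\epsilon,-\epsilon)$ or $(-\epsilon,\epsilon)$ to the first two leaves, with equal probability. This gives $Q=1+v$, where $v=\cosh(2\epsilon^2)^s-1$.
- On $\mathcal T_{j+1}$ with $j\ge1$, independently at each of the $s$ top max nodes, choose a uniform child and perturb it recursively.

Two independent copies choose the same child with probability $1/b$. Hence $Q=1+f^{j-1}(v)$ on $\mathcal T_j$.

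Let $h=\min(D,h_\delta+2)$, so that $s^{D-h}\le\ell/2$. For $\epsilon\le1$ we have $v=O(\epsilon^4)$. Take $\epsilon^4=c'/G(h_\delta)$ with $c'$ small enough. Then Lemma 8(a) gives $Q\le2$ on $\mathcal T_h$.

Fix the moves of the max player in the top $2(D-h)$ layers. Independently perturb the $s^{D-h}$ copies of $\mathcal T_h$ that remain reachable. The root value rises by $\epsilon$, and $Q\le2^{\ell/2}\le\delta^{-1/2}$. Lemma 1 gives $(r^+_\delta)^2\ge\sqrt{c'/G(h_\delta)}$.

Together, the two bounds show $(r^+_\delta)^2\gtrsim\Psi$.

### C.3 The Upper Bound

In Lemma 7 we have $z^2\le3\ell/s^D$. It therefore suffices to build an upper $\epsilon$-test with error $\delta^2\le\delta/2$ and $\epsilon^2=O(\Psi)$.

**Step 1: amplification.** Call a positive statistic $R$ of the observations in a subtree *$q$-good* if $\mathbb E_0R\le q$, and $\mathbb E_\theta R^{-1}\le q$ whenever the subtree has value at least $\epsilon$. By Markov's inequality, the alarm $R\ge1$ then has error at most $q$.

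Given $q$-good statistics at the children, their maximum is $bq$-good at a max node. By independence, their product is $q^s$-good at a min node. Since $b^2(bq)^s\le(b^2q)^s$, a $q$-good statistic on $\mathcal T_J$ yields a test on $\mathcal T_D$ with error at most
$$(b^2q)^{s^{D-J}}.\tag{6}$$

Fix $\eta$ by $2b^2\sqrt\eta=e^{-2}$. A test on $\mathcal T_J$ with error $\eta$ gives a $2\sqrt\eta$-good statistic: take $R=\eta^{-1/2}$ after an alarm and $R=\eta^{1/2}$ otherwise. By (6), it yields error at most $\exp(-2s^{D-J})$ on $\mathcal T_D$.

**Step 2: a test with error $\eta$.** Let $\epsilon\le1$. Put $B_a=\mathbf 1\{|Y_a|>1\}$ and $p=2\Phi(-1)\approx0.317$. The probability that $B_a=1$ is an even function of $\theta_a$, with derivative $2\phi(1)e^{-\theta_a^2/2}\sinh\theta_a$. This derivative is positive for $\theta_a>0$ and at least $0.29\,\theta_a$ on $[0,1]$. So the probability is always at least $p$. When $\theta_a\ge\epsilon$ it is at least $p+d$, where $d=\epsilon^2/7$.

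Choose $m_*\in(0,1]$ with $((1+m_*)^2+m_*)^{s-1}\le4/3$. Put $A=8/(\eta m_*)$ and $\lambda=d/A$. Define a statistic $Z$ that equals $1+\lambda(B_a-p)>0$ at leaf $a$, averages the children at max nodes, and multiplies them at min nodes. It is nondecreasing in every $B_a$.

Under $\theta=0$, the statistic on $\mathcal T_j$ has mean $1$ and variance $v_j=f^j(v_0)$, where $v_0=\lambda^2p(1-p)$.

If the value is at least $\epsilon$, some strategy has all its means at least $\epsilon$. By monotonicity, $Z$ is then stochastically at least as large as under the following reference law: the $B_a$ are independent, with parameter $p+d$ on that strategy and $p$ elsewhere.

Under the reference law, $Z$ has mean $1+m_j$ on $\mathcal T_j$, where $m_j=f^j(m_0)$ and $m_0=d^2/A$. Its variance $u_j$ satisfies $u_0\le\lambda^2/4\le2v_0$ and
$$u_{j+1}=\big((1+m_j/b)^2+y\big)^s-(1+m_j/b)^{2s},\qquad y=\frac{u_j+(b-1)v_j}{b^2}.$$
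We have $v_0\le m_0/A$, so convexity of $f$ gives $v_j\le m_j/A$ for all $j$.

Let $C_0=49AC>1$, with $C$ from Lemma 8. Suppose that $G(h_\delta)\ge C_0$, and take $\epsilon^4=C_0/G(h_\delta)$. Then $m_0=C/G(h_\delta)$. By Lemma 8(b), the first index $J$ with $m_J>m_*$ exists and satisfies $J\le h_\delta$.

We show by induction that $u_j\le2v_j$ for all $j\le J$. If this holds at some $j<J$, then $y\le3v_j/(2b)\le m_*$. Therefore
$$u_{j+1}\le sy\big((1+m_*)^2+m_*\big)^{s-1}\le2\rho v_j\le2v_{j+1}.$$

On $\mathcal T_J$, raise an alarm when $Z>1+m_J/2$. By Chebyshev's inequality, both errors are at most $8v_J/m_J^2\le8/(Am_*)=\eta$.

**Step 3: conclusion.** If $G(h_\delta)\ge C_0$, then $h_\delta>0$, and so $s^{D-J}\ge s^{D-h_\delta}\ge\ell$. Steps 1 and 2 give error at most $\delta^2$ with $\epsilon^2=\sqrt{C_0/G(h_\delta)}=O(\Psi)$.

If $G(h_\delta)<C_0$, take $\epsilon^2=16\ln b+16\ell/s^D$, which is again $O(\Psi)$. At a leaf, the statistic $R=\exp(\epsilon Y_a/2-\epsilon^2/4)$ is $e^{-\epsilon^2/8}$-good. Applying (6) with $J=0$ gives error at most $\delta^2$.

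### C.4 The Other Order of Play

If the root is a max node, its $b$ subtrees are copies of $\mathcal T_{D-1}$ in which each leaf has been replaced by a minimum of $s$ leaves.

For the lower bound, perturb only the first copy, and move the $s$ leaves of each bottom node together. The computations of $Q$ in C.2 apply with $s\epsilon^2$ in place of $\epsilon^2$.

For the upper bound, keep one leaf of each bottom node, which can only increase the value. Run the test of C.3 on each copy with $\delta/b$ in place of $\delta$, and raise an alarm if any copy does.

These changes affect $\Psi$ only by constant factors. Finally, negating all observations exchanges min and max, which gives the statement for $r^-_\delta$. ∎
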